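# A cube-root barrier for resampling the median of a skewed population

Claude

*Autonomous unpublished manuscript*

## Abstract

The m out of n bootstrap estimates the distribution of the unstudentized median with an error of order $n^{-1/3}$, and Sakov & Bickel (1998) observed that extrapolation gives almost $n^{-2/5}$. We determine how far resampling can go, for odd $n$ and densities that are smooth and positive near the median.

For a strictly skewed population, no affine equivariant estimator of a pair of critical values that is monotone in the centered order statistics beats $n^{-1/3}$. This covers all exchangeably weighted bootstraps. For the probability of overshooting we find the sharp constant. A random m attains it, and a nonrandom m has efficiency 8/9. If the density has nonzero slope at the median, the rate remains $n^{-1/3}$ when an oracle picks the law of the weights and a normalizing constant $a\ge1$ after seeing the data, and we obtain the limit law of the oracle's error. Finally, with $s\ge2$ bounded derivatives, extrapolation with negative weight at most $\nu\le1$ has minimax rate $\min\{n^{-1/3},(n^s\nu^{s-1})^{-1/(2s+1)}\}$.

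**Keywords:** m out of n bootstrap, weighted bootstrap, median, extrapolation, lower bound.

## 1 Introduction

The ordinary bootstrap estimates the distribution of the median with an error of order $n^{-1/4}$ in probability (Singh 1981, Falk & Reiss 1989). Sakov & Bickel (1998) showed that resamples of a suitably smaller size $m$ reproduce the $m^{-1/2}$ term of the Edgeworth expansion. We follow them in calling this the m-bootstrap. They noted that removing that term by extrapolation (Bickel & Yahav 1988) leaves an error of almost $n^{-2/5}$. Without extrapolation the best order of $m$ is $n^{2/3}$ (Arcones 2003), and the error is then of order $n^{-1/3}$.

Later papers treat variance estimation (Cheung & Lee 2005), dependent data (Kuffner, Lee & Young 2017) and studentization (Banerjee & Chakrabarty 2025). The closest result to ours is that of Arcones, which compares nonrandom values of $m$. To our knowledge it has remained open whether $n^{-1/3}$ can be beaten by other exchangeable weights (Præstgaard & Wellner 1993), by mixing resample sizes, or by choosing $m$ from the data (Bickel & Sakov 2008).

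The obstacle is monotonicity. If the observations move to the right relative to the sample median, every resampling distribution moves to the right too. A sample from a right-skewed population can be coupled to lie to the right of its own mirror image. With positive probability this remains true after the mirror image is stretched by a factor $1+O(n^{-1/3})$. The two samples then call for upper critical values in the opposite order, so one of the two estimates is wrong.

Section 2 turns this into a sharp bound. Section 3 treats data-driven choices, which are not monotone and need another argument. Section 4 finds how much negative weight a given rate requires.

Our bounds are in the spirit of the order barriers for nonnegative kernels (Rosenblatt 1956) and monotone difference schemes (Godunov 1959). The reduction to a hardest testing problem follows Donoho & Liu (1991), and the criterion in Section 2 is modeled on Huber (1968).

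### 1.1 The non-bootstrap setting

Let $X_1,\dots,X_n$ be iid from a continuous $F$ with median $\theta$. Throughout, $n=2k+1$ and $m$ are odd, $\hat\theta_n=X_{(k+1)}$, and $\|\cdot\|$ is the supremum norm. The standard normal cdf and density are $\Phi$ and $\phi$. The letters $c,C$ denote positive constants that may change from line to line.

For an integer $s\ge2$ and $L\ge3$, let $\mathcal F_s(L)$ consist of those $F$ that have, on $[\theta-1/L,\theta+1/L]$, a density with $f(\theta)\ge1/L$ and $|f^{(r)}|\le L$ for $0\le r\le s$. With $c_0=1/(4L^2)$, we then have $f\ge1/(2L)$ within distance $2c_0$ of $\theta$. Call $F$ *regular* if it lies in some $\mathcal F_2(L)$. Put

$$G_m(t)=\mathrm P\big(\sqrt m(\hat\theta_m-\theta)\le t\big),\qquad G(t)=\Phi(2f(\theta)t),\qquad \gamma=-\frac{f'(\theta)}{f^2(\theta)}.$$

The median of $m$ uniform variables has a beta distribution. Hence, with $N(x)=F(\theta+x)-\frac12$,

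$$G_m(t)=\Phi_m\big(2\sqrt m\,N(t/\sqrt m)\big),\tag{1}$$

where $\Phi_m$ has density proportional to $(1-y^2/m)^{(m-1)/2}$ on $|y|<\sqrt m$. This density is at most $Ce^{-y^2/4}$, and therefore

$$|\Phi_m(y')-\Phi_m(y)|\le C\,\frac{|y'-y|}{1+|y|}\qquad\text{for all }y,y',m.\tag{2}$$

(Use the mean value theorem if the fraction is below $\frac12$. Otherwise the bound is trivial.)

We need the expansion of Reiss (1976) uniformly over $\mathcal F_s(L)$:

$$\Big\|G_m-G-\sum_{r=1}^{s-1}m^{-r/2}p_r\Big\|\le Cm^{-s/2},\qquad\|p_r\|\le C.\tag{3}$$

Here the $p_r$ do not depend on $m$, and $p_1(t)=f'(\theta)t^2\phi(2f(\theta)t)$.

The uniformity can be read off from (1). Expanding the logarithm of the density gives a uniform expansion of $\Phi_m-\Phi$ in powers of $1/m$, of any length, whose terms are polynomials times $\phi$. For $|t|\le c_0\sqrt m$, insert the Taylor expansion of $2\sqrt mN(t/\sqrt m)$, whose remainder is $O(|t|^{s+1}m^{-s/2})$, and expand about $2f(\theta)t$. All intermediate points have modulus at least $|t|/L$, so the Gaussian factors absorb the powers of $t$. For $|t|>c_0\sqrt m$, both $G_m-G$ and the $p_r$ are $O(e^{-cm})$.

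In particular $\|G_n-G\|=O(n^{-1/2})$. This is negligible at all the rates below, so we use $G_n$ and $G$ interchangeably as the target.

Next consider the centered order statistics

$$D_j=X_{(k+1+j)}-\hat\theta_n,\qquad|j|\le k.$$

Write $X_i=\theta+q(U_i)$, where $q(u)=F^{-1}(\frac12+u)-\theta$ and the $U_i$ are uniform on $(-\frac12,\frac12)$. Let $U^\circ=U_{(k+1)}$ and $V_j=U_{(k+1+j)}-U^\circ$, so that $D_j=q(U^\circ+V_j)-q(U^\circ)$. We may take $V_j=S_j/S$, where $(S_j)_{j\ge0}$ and $(-S_{-j})_{j\ge0}$ are independent random walks with standard exponential steps and $S=S_{k+1}-S_{-k-1}$. The Hájek–Rényi inequality bounds $\mathrm P(\sup_{j\ge1}|S_j-j|/(\ell+j)>x)$ by $1/(\ell x^2)$. Thus

$$\mathrm E\sup_j\frac{|S_j-j|}{\ell+|j|}\le4\ell^{-1/2},\qquad\ell>0.\tag{4}$$

Suppose $F$ is regular and scaled so that $f(\theta)=1$. Then $q'(0)=1$ and $q''(0)=\gamma$. For $j=O(n^{2/3})$ we have $D_j=q'(U^\circ)V_j+\frac12(\gamma+o_p(1))V_j^2$, and $q'(U^\circ)n/S=1+O_p(n^{-1/2})$. By Donsker's theorem,

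$$Y_n(u)\equiv n^{2/3}\big(D_{[un^{2/3}]}-un^{-1/3}\big)\ \Rightarrow\ Y(u)\equiv W(u)+\tfrac12\gamma u^2\tag{5}$$

in the topology of uniform convergence on bounded sets. Here $W$ is a two-sided standard Brownian motion.

### 1.2 Resampling schemes

Give the observations nonnegative exchangeable weights, not all zero and independent of the data. Take the weighted median, tossing a fair coin if the lower and upper medians differ. The result is $X_{(k+1+J)}$ for a random index $J$. Its deviation from $\hat\theta_n$ is multiplied by a factor $A$, which may be a constant or a symmetric function of the weights. Reversing the order of the weights changes $J$ to $-J$.

Accordingly, a *scheme* is any law of a pair $(A,J)$, independent of the data, with $A>0$, $|J|\le k$ and $(A,J)\overset{d}{=}(A,-J)$. Its estimator of $G_n$ is

$$\hat G(t)=\mathrm P^*(AD_J\le t).\tag{6}$$

This includes subsampling, the delete-$d$ jackknife, the Bayesian bootstrap, and all their mixtures. The m-bootstrap has $A=\sqrt m$, and its estimator is

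$$G_m^*(t)=\Phi_m\big(2\sqrt m\,\hat N(t/\sqrt m)\big),\qquad\hat N(x)=\hat F_n(\hat\theta_n+x)-\tfrac12,\tag{7}$$

where $\hat F_n$ is the empirical cdf. The following is a uniform version, without the logarithm, of the estimate in Sakov & Bickel (1998).

**Lemma 1:** *Uniformly over $\mathcal F_s(L)$ and all odd $m$ and $n$,*

$$\mathrm E\|G_m^*-G_m\|\le C\big(m^{1/4}n^{-1/2}+e^{-cm}\big).$$

**Proof:** Put $\ell=n/(2\sqrt m)$. We may assume $\ell\ge1$. The function $\hat N$ jumps from $(j-\frac12)/n$ to $(j+\frac12)/n$ at $D_j$. By (1), (7) and monotonicity,

$$\|G_m^*-G_m\|\le\max_j\big|\Phi_m(j/\ell)-\Phi_m(nN(D_j)/\ell)\big|+C/\ell.$$

We pass from $j$ to $S_j$, then to $nV_j$, then to $nN(D_j)$, using (2). By (4), the first step costs at most $C\ell^{-1/2}$ in expectation. The second costs at most $C\,\mathrm E|S/n-1|\le Cn^{-1/2}$.

For the third step assume $|\hat\theta_n-\theta|\le c_0$, which fails with probability $O(1/n)$. If $|D_j|\le c_0$, then

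$$|V_j-N(D_j)|=\Big|\int_0^{D_j}\{f(\hat\theta_n+x)-f(\theta+x)\}\,dx\Big|\le C|U^\circ|\,|V_j|.$$

The cost is at most $C|U^\circ|$, which has mean $O(n^{-1/2})$. If $|D_j|>c_0$, then $V_j$ and $N(D_j)$ have the same sign and modulus at least $c_0/(2L)$. The cost is then at most $Ce^{-cm}$. ∎

## 2 Monotone estimators

Fix $z>0$ and let $\pm\tau=\pm z/(2f(\theta))$ be the critical values of $G$ at the levels $\Phi(\pm z)$. A *monotone estimator* is a measurable function $T$ of $D=(D_j)$ such that

$$T(\lambda d)=\lambda T(d)\ \text{ for }\lambda>0,\qquad T(d)\le T(d')\ \text{ whenever }d_j\le d'_j\text{ for all }j.$$

We estimate $\tau$ by $T(D)$. Equivariance under reflection then dictates the estimate $-T(\check D)$ of $-\tau$, where $\check D_j=-D_{-j}$. The normalized errors are

$$R_n^+=n^{1/3}\,\frac{T(D)-\tau}{\tau},\qquad R_n^-=n^{1/3}\,\frac{\tau-T(\check D)}{\tau}.$$

For any scheme, $T(D)=\inf\{t:\hat G(t)\ge\Phi(z)\}$ is monotone, and $-T(\check D)$ is a $\Phi(-z)$-quantile of $\hat G$.

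Call a regular $F$ *strictly skewed* (to the right) if $\gamma>0$ and

$$\inf_{\eta\le u<1/2}\frac{q(u)}{|q(-u)|}>1\qquad\text{for every }\eta\in(0,\tfrac12).\tag{8}$$

Lognormal distributions qualify. So does any regular $F$ with $\gamma>0$ and convex $q$, such as the exponential or Pareto. Skewness to the left is handled by reflection.

**Theorem 1:** *Let $F$ be strictly skewed, let $x>0$, and put $\pi_n=\frac12\{\mathrm P(R_n^+>x)+\mathrm P(R_n^->x)\}$.*

*(a) For every sequence of monotone estimators, even one that depends on $F$, $z$ and $x$,*

$$\liminf_{n\to\infty}\pi_n\ge\Phi\Big(-\sqrt{\frac{x^3}{3\gamma}}\,\Big).\tag{9}$$

*(b) For each resample draw $\zeta$ uniformly from $(0,1)$, and let $m$ be the smallest odd integer not below $(z\gamma/2x)^2n^{2/3}/\zeta$. For this mixture of m-bootstraps, $\pi_n$ converges to the right side of (9).*

*(c) For the m-bootstrap with $m/n^{2/3}$ tending to a positive constant, $\pi_n$ converges. The smallest limit, reached at $m\sim(3z\gamma/4x)^2n^{2/3}$, is*

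$$\Phi\Big(-\sqrt{\frac89\cdot\frac{x^3}{3\gamma}}\,\Big).$$

**Proof:** By equivariance we may take $\theta=0$ and $f(0)=1$.

(a) Fix $y>x$, and put $\lambda=1+2yn^{-1/3}$ and $B_n(u)=q(u)+\lambda q(-u)$. Uniformly for bounded $v$,

$$n^{1/3}B_n'(vn^{-1/3})\to\psi(v)\equiv2\gamma v-2y.$$

Choose $v_1<0$ and $v_2>y/\gamma$. Then choose $v_3>v_2$ so large that $|\int_{v_1}^{v_2}\psi|<(v_3-v_2)\psi(v_2)$. Put $u_i=v_in^{-1/3}$. Let $g_n$ be the continuous function that equals $B_n(u_1)-B_n(u)$ on $[u_1,u_2]$, is linear on $[u_2,u_3]$, and vanishes elsewhere. Then $g_n=O(n^{-2/3})$, $g_n'=O(n^{-1/3})$, and

$$n\int(g_n')^2\to\sigma^2\equiv\int_{v_1}^{v_2}\psi^2+\frac{\big(\int_{v_1}^{v_2}\psi\big)^2}{v_3-v_2}.$$

We claim that, for large $n$, the function $B_n+g_n$ attains its minimum over $(-\frac12,\frac12)$ at every point of $[u_1,u_2]$. Take $\eta$ with $q''>0$ on $[-\eta,\eta]$, so that $B_n$ is convex there. Then $B_n+g_n$ decreases on $[-\eta,u_1]$, because $\psi(v_1)<0$. It is constant on $[u_1,u_2]$. It increases on $[u_2,\eta]$, by the choice of $v_3$. For $|u|\ge\eta$, condition (8) and $\lambda\to1$ give $B_n(u)\ge c>0$, whereas $B_n(u_1)\to0$. This proves the claim.

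For large $n$ the function $\tilde q=q+g_n$ is increasing. From the same $U_i$ form the two samples

$$\tilde X_i=\tilde q(U_i),\qquad X_i'=-q(-U_i),$$

with centered order statistics $\tilde D$ and $D'$. The vector $D'$ has the law of $\check D$. Both samples are ordered like the $U_i$, and $\tilde X_i-\lambda X_i'=(B_n+g_n)(U_i)$. With probability tending to one, $U^\circ\in[u_1,u_2]$. In that case the claim gives $\tilde D_j\ge\lambda D_j'$ for all $j$, and so $T(\tilde D)\ge\lambda T(D')$.

For large $n$ we have $\lambda(1-xn^{-1/3})>1+xn^{-1/3}$. Therefore

$$\mathrm P(R_n^-\le x)\le\mathrm P\big(T(\tilde D)>\tau(1+xn^{-1/3})\big)+o(1)\le\mathrm P(R_n^+>x)+\mathrm{TV}_n+o(1),\tag{10}$$

where $\mathrm{TV}_n$ is the total variation distance between the laws of $(\tilde X_i)$ and $(X_i)$.

The likelihood ratio of $\tilde X_1$ to $X_1$ equals one outside $[q(u_1),q(u_3)]$. At a point $\tilde q(u)$ of this interval it is

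$$\frac1{\tilde q'(u)f(\tilde q(u))}=1-g_n'(u)+O(n^{-2/3}).$$

Thus it tends to one uniformly, and $n$ times its variance tends to $\sigma^2$. By the Lindeberg theorem, the log likelihood ratio of the whole sample is asymptotically normal with mean $-\sigma^2/2$ and variance $\sigma^2$. Hence $\mathrm{TV}_n\to2\Phi(\sigma/2)-1$, and (10) gives $\liminf\pi_n\ge\Phi(-\sigma/2)$.

Now let $v_3\to\infty$, then $v_1\uparrow0$ and $v_2\downarrow y/\gamma$. Then $\sigma^2\to4y^3/(3\gamma)$. Letting $y\downarrow x$ proves (9).

(b) and (c). Let $m(u)$ be the smallest odd integer not below $z^2n^{2/3}/(4u^2)$. Let $H$ be a random variable in $(0,h]$ with $\mathrm EH^{-1/2}<\infty$, and consider $\hat G=\mathrm E_HG^*_{m(H)}$. For any real $x$ put $t_n=\tau(1+xn^{-1/3})$, so that $R_n^+>x$ if and only if $\hat G(t_n)<\Phi(z)$.

Since $\hat N(D_j)=(j+\frac12)/n$ and $Y$ is continuous, inverting (5) gives

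$$\hat N(vn^{-1/3})=vn^{-1/3}-n^{-2/3}\{Y_n(v)+o_p(1)\}$$

uniformly for bounded $v$. Also $n^{1/3}t_n/\sqrt{m(u)}\to u$ and $\|\Phi_m-\Phi\|=O(1/m)$. For any $\delta>0$, formula (7) therefore yields, uniformly in $u\in[\delta,h]$,

$$n^{1/3}\{G^*_{m(u)}(t_n)-\Phi(z)\}=z\phi(z)\{x-Y_n(u)/u\}+o_p(1).$$

For $u<\delta$, Lemma 1 and (3) bound the mean absolute value of the left side by $Cu^{-1/2}$. These $u$ are thus negligible as $\delta\to0$. It follows that $R_n^+$ converges in law to $\mathrm E_H\{Y(H)/H\}$, a normal variable with mean $\gamma\,\mathrm EH/2$.

This argument used only regularity. Applied to the reflected sample, it shows that $R_n^-$ has the same limit law.

If $H=h\sqrt\zeta$, the limit is $\gamma h/3+2h^{-2}\int_0^hW$, with variance $4/(3h)$. The choice $h=x/\gamma$ gives (b).

If $H=h$, the argument applies to any $m\sim m(h)$. The limit is $\gamma h/2+W(h)/h$, so $\pi_n\to\Phi(-\sqrt h\,(x-\gamma h/2))$. This is smallest at $h=2x/(3\gamma)$, which gives (c). ∎

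**Comments:**

1. For a relative error $\varepsilon=xn^{-1/3}$ we have $x^3=n\varepsilon^3$. By this criterion, a monotone estimator can save at most one observation in nine over a well-tuned m-bootstrap. The tuning in (b) and (c) depends on $\gamma$, $z$ and $x$.

2. Take $z=1$. If $\|\hat G-G_n\|\le\phi(1)xn^{-1/3}$, then $R_n^\pm\le x+o(1)$. So for strictly skewed $F$ and every sequence of schemes,
$$\liminf_{n\to\infty}\mathrm P\big(\|\hat G-G_n\|>\phi(1)xn^{-1/3}\big)\ge\Phi\big(-\sqrt{x^3/(3\gamma)}\,\big).$$
The bound holds at a single $F$, however smooth.

3. Some global condition like (8) is needed, because the estimator may depend on $F$. Suppose $q(u_0)=-q(-u_0)$ for some $u_0>0$, and $q$ is differentiable at $\pm u_0$. Then $T(D)=\tau D_{[nu_0]}/q(u_0)$ estimates both critical values to $O_p(n^{-1/2})$.

## 3 Choosing the scheme from the data

We now let an oracle, who knows $F$ and has seen the sample, choose any scheme whose factor $A$ is a constant $a\ge1$. Let $\Delta_n$ be the infimum of $\|\hat G-G_n\|$ over these schemes, taken separately for each sample. It is a lower bound for the error of every rule for selecting $m$. Condition (8) is no longer needed.

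**Theorem 2:** *If $F$ is regular and $\gamma\ne0$, then*

$$n^{1/3}\Delta_n\ \Rightarrow\ \Big(\frac{|\gamma|}4\Big)^{1/3}\inf_{h>0}\ \sup_{u\ge0}\ \frac1h\,\phi\Big(\frac uh\Big)\,\big|W(u)+u^2\big|.$$

*The limit is almost surely positive and finite.*

**Proof:** We may take $\theta=0$, $f(0)=1$ and $\gamma>0$, and replace $G_n$ by $G(t)=\Phi(2t)$. Write $2a=n^{1/3}/h$ and $y_j=2aD_j$, with $y_{\pm(k+1)}=\pm\infty$. Let $\Delta_n(h)$ be the infimum over the law of $J$ for this $a$, and put

$$e_n(h)=\tfrac12\max_{0\le j\le k}|\Phi(y_j)-\Phi(-y_{-j})|,\qquad\omega_n(h)=\max_{-k-1\le j\le k}\{\Phi(y_{j+1})-\Phi(y_j)\}.$$

Then

$$\max\{e_n(h),\ \omega_n(h)/2\}\le\Delta_n(h)\le e_n(h)+\omega_n(h).\tag{11}$$

For the lower bound, the symmetry of $J$ gives $\hat G(aD_j)+\hat G(aD_{-j}-)=1$, and $\hat G$ is constant between consecutive points $aD_j$. For the upper bound, take the symmetric $J$ with $\mathrm P(J\le j)=\frac12\{\Phi(y_j)+\Phi(-y_{-j})\}$ for $0\le j<k$.

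Choose $\delta>0$ so that $0.9\le q'\le1.1$ and $\gamma/2\le q''\le2\gamma$ on $[-3\delta,3\delta]$. We work on the event that $|U^\circ|\le\delta$ and $0.9\le nV_j/j\le1.1$ for all $|j|\ge n^{1/4}$. Its probability tends to one. On this event, for $n^{1/4}\le j\le\delta n$,

$$0.81\le\frac{n|D_{\pm j}|}j\le1.21,\qquad\log\frac{D_j}{|D_{-j}|}=\xi_j+b_j,\qquad\frac{cj}n\le b_j\le\frac{Cj}n.\tag{12}$$

Here $\xi_j=\log(S_j/|S_{-j}|)$, and $b_j$ is the log ratio of the averages of $q'$ over $[U^\circ,U^\circ+V_j]$ and $[U^\circ+V_{-j},U^\circ]$.

*Moderate $h$.* Fix $\eta\in(0,1)$ and let $\eta\le h\le1/\eta$. The following estimates are uniform in such $h$. The indices $|j|\ge[\delta n]$ contribute exponentially little to $e_n$ and $\omega_n$. The other spacings $D_{j+1}-D_j$ are uniformly $O_p(n^{-1}\log n)$, so $\omega_n=o_p(n^{-1/3})$.

By (4), $\sup_{j\ge n^{2/3}}|\xi_j|=O_p(n^{-1/3})$. By (12), the term of $n^{1/3}e_n$ with index $j=un^{2/3}\le\delta n$ is therefore at most $O_p(1)u^2e^{-cu^2}$, uniformly in $u\ge1$. For bounded $u$, the mean value theorem shows that this term equals

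$$(2h)^{-1}\phi(u/h)\,|Y_n(u)+Y_n(-u)|+o_p(1).$$

By (5) and (11),

$$n^{1/3}\inf_{\eta\le h\le1/\eta}\Delta_n(h)\ \Rightarrow\ \Lambda_\eta\equiv\inf_{\eta\le h\le1/\eta}\ \sup_{u\ge0}\ \frac{\phi(u/h)}{2h}\,\big|\sqrt2\,W(u)+\gamma u^2\big|.\tag{13}$$

The variable $\Lambda_\eta$ is almost surely finite. Taking $u=1$ shows that it is almost surely positive.

*Extreme $h$.* Fix $x>0$, and let constants depend on $x$. We show that for small $\eta$,

$$\limsup_{n\to\infty}\mathrm P\big(\Delta_n(h)\le xn^{-1/3}\text{ for some }h\notin[\eta,1/\eta]\text{ with }a\ge1\big)\le C\sqrt\eta.\tag{14}$$

Suppose such an $h$ exists, and let $j^*$ be the largest power of 2 not exceeding $\delta n$. We select an index $j$ as follows.

If $y_{j^*}\ge\frac12$, let $j$ be the smallest power of 2 with $y_j\ge\frac12$. By (11), $\omega_n\le2xn^{-1/3}$, which forces $j\ge cn^{1/3}$. Then (12) gives $y_j\le3y_{j/2}<\frac32$, and hence $h/3\le jn^{-2/3}\le2h$.

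If $y_{j^*}<\frac12$, let $j=j^*$. Then $y_j\ge0.8\delta$, because $a\ge1$.

In both cases $j$ is a power of 2, and for large $n$ either $j\le2\eta n^{2/3}$ or $j\ge n^{2/3}/(3\eta)$. Moreover $c\le y_j\le\frac32$, so $e_n(h)\le xn^{-1/3}$ implies $|\xi_j+b_j|\le Cn^{-1/3}$.

For $j\le2\eta n^{2/3}$ this requires $|\xi_j|\le Cn^{-1/3}$. The density of $\log S_j$, and hence that of $\xi_j$, is at most $j^je^{-j}/\Gamma(j)\le\sqrt j$. The probability is thus at most $C\sqrt j\,n^{-1/3}$, and the sum over the powers of 2 in this range is at most $C\sqrt\eta$.

For $j\ge n^{2/3}/(3\eta)$ and small $\eta$ it requires $|\xi_j|\ge cj/n$. Since $\mathrm E\xi_j^2=2\operatorname{Var}(\log S_j)\le4/j$, the probability is at most $Cn^2/j^3$, and the sum is at most $C\eta^3$. This proves (14).

*Conclusion.* By (13) with $\eta=\frac12$, and by (14) with $x$ large, the infimum over $[\eta,1/\eta]$ equals $\Delta_n$ with limiting probability as close to one as we wish when $\eta$ is small. Hence $n^{1/3}\Delta_n\Rightarrow\Lambda_0\equiv\lim_{\eta\to0}\Lambda_\eta$.

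By (13), and by (14) with $x=1$, we have $\mathrm P(\Lambda_0<\varepsilon)\le\mathrm P(\Lambda_\eta\le\varepsilon)+C\sqrt\eta$ for $0<\varepsilon<1$. Letting $\varepsilon\to0$ and then $\eta\to0$ shows that $\Lambda_0>0$ almost surely. Finally, rescaling $u$ and $h$ by $(2/\gamma^2)^{1/3}$ puts $\Lambda_0$ in the stated form. ∎

**Comment:** Letting the oracle also shift $\hat G$ by a constant $b$ gains at most a factor of 3. If the shifted estimator is within $\varepsilon$ of $G$, the symmetry of $J$ gives $|G(b)-\frac12|\le\varepsilon$. Then $\|G(\cdot+b)-G\|\le2\varepsilon$, so the unshifted estimator is within $3\varepsilon$ of $G$.

## 4 Extrapolating with limited negative weight

An extrapolated bootstrap is a signed combination of schemes. Let $\mathcal E_\nu$ be the class of estimators

$$\hat G=(1+\nu')\hat G_1-\nu'\hat G_2,\qquad0\le\nu'\le\nu,$$

where $\nu'$ is nonrandom and $\hat G_1,\hat G_2$ are of the form (6). Put

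$$r_n(\nu)=\min\big\{n^{-1/3},\ (n^s\nu^{s-1})^{-1/(2s+1)}\big\}.$$

The two expressions agree at $\nu=n^{-1/3}$.

**Theorem 3:** *Let $s\ge2$ be an integer and $L\ge3$. There are $c$, $C$ and $n_0$, depending only on $s$ and $L$, such that for all odd $n\ge n_0$ and all $0\le\nu\le1$,*

$$c\,r_n(\nu)\le\inf_{\hat G\in\mathcal E_\nu}\ \sup_{F\in\mathcal F_s(L)}\mathrm E\|\hat G-G_n\|\le C\,r_n(\nu).$$

*The upper bound is attained by a combination of at most $s$ m-bootstraps.*

**Proof:** *Upper bound.* If $\nu\le n^{-1/3}$, use $G_m^*$ with $m$ of order $n^{2/3}$, and apply Lemma 1 and (3).

Otherwise let $m_1$ and $K$ be the smallest odd integers not below $(n\nu^3)^{2/(2s+1)}$ and $C_1/\nu$ respectively, where $C_1\ge4s$. Put $m_0=K^2m_1$ and $m_i=(2i-1)^2m_1$ for $1\le i<s$. Define

$$\hat G=\sum_{i=0}^{s-1}w_iG^*_{m_i},\qquad w_i=\prod_{l\ne i}\big(1-\sqrt{m_l/m_i}\big)^{-1}.$$

These are the Lagrange weights for extrapolating from the nodes $m_i^{-1/2}$ to zero. Thus $\sum w_i=1$, and $\sum w_im_i^{-r/2}=0$ for $1\le r<s$.

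For $i\ge1$ the factor with $l=0$ is $O(1/K)$ and the other factors are bounded. If $C_1$ is large, it follows that $\sum_{i\ge1}|w_i|\le\nu$ and $0\le w_0\le2$. Hence $\hat G\in\mathcal E_\nu$. By Lemma 1 and (3),

$$\mathrm E\|\hat G-G\|\le C\sum_i|w_i|\big(m_i^{-s/2}+m_i^{1/4}n^{-1/2}\big)\le C\big(\nu m_1^{-s/2}+m_1^{1/4}(n\nu)^{-1/2}\big)\le Cr_n(\nu).$$

*Lower bound.* Put $\rho=\max(C_2\nu,n^{-1/3})$, where $C_2\ge1$ is an absolute constant chosen below. Suppose first that $\rho\le1$. With $\kappa(v)=\sqrt{1+v^2}-1$ and a small $c_1>0$, set

$$b=(n\rho^3)^{-1/(2s+1)},\qquad h=\rho b,\qquad\beta=c_1b^s,\qquad\varepsilon=\tfrac12\beta\kappa'(\rho).$$

Then $b\le1$, $h\le n^{-1/(2s+1)}$ and $\beta\rho/3\le\varepsilon\le\beta\rho/2$. Consequently $\varepsilon\ge c\,r_n(\nu)$ and $n\varepsilon^2h\le1$.

Consider the quantile functions

$$q_0(u)=u,\qquad q_1(u)=(1-\varepsilon)u+\beta b\,\kappa(u/b),\qquad\tilde q(u)=q_1(u)+\varepsilon\,(h-|u-h|)_+,$$

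with distributions $F_0$, $F_1$ and $\tilde F$. The derivatives of $q_1-q_0$ of orders $1,\dots,s+1$ are at most $Cc_1$ in modulus. So $F_0,F_1\in\mathcal F_s(L)$ if $c_1$ is small. Their targets are $G^{(0)}(t)=\Phi(2t)$ and $G^{(1)}(t)=\Phi(2t/(1-\varepsilon))$.

For $u\ge h$ we have $\beta\kappa'(u/b)\ge2\varepsilon$. Checking the intervals $(0,h)$, $(h,2h)$ and $(2h,\frac12)$ in turn gives $1\le\tilde q'\le1+\beta$ on each of them. Generate samples from $F_0$ and $\tilde F$ with the same $U_i$. On the event $U^\circ\ge0$, which has probability $\frac12$, their centered order statistics satisfy

$$D_j\le\tilde D_j\le(1+\beta)D_j\qquad\text{for all }j>0.\tag{15}$$

For a bounded function $\Psi$ put $I(\Psi)=\int_1^2\Psi(t)\,dt/t$. Apply $I$ to $1(AD_J\le t)$, and replace $D$ by $\tilde D$. Nothing changes if $J\le0$. If $J>0$, then by (15) the value decreases by an amount between $0$ and $\beta$.

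Now take any estimator in $\mathcal E_\nu$, with values $\hat G$ and $\tilde G$ on the two samples. Only its negative part can make $I$ increase, so

$$I(\tilde G)-I(\hat G)\le\nu\beta\le3\varepsilon/C_2.$$

On the other hand, $I(G^{(1)})-I(G^{(0)})\ge c_2\varepsilon$ for an absolute constant $c_2\in(0,1)$. With $C_2=6/c_2$ we obtain, on the event $U^\circ\ge0$,

$$\|\hat G-G^{(0)}\|+\|\tilde G-G^{(1)}\|\ge c_2\varepsilon/2.$$

Hence one of the two terms is at least $c_2\varepsilon/4$ with probability at least $\frac14$. If it is the first, the risk at $F_0$ is at least $c\varepsilon$.

Suppose it is the second. On $[0,2h]$ both $q_1'$ and $\tilde q'$ are $1+O(\varepsilon)$. So $d\tilde F/dF_1$ is $1+O(\varepsilon)$ on an interval of $F_1$-probability $2h$, and equals one elsewhere. The likelihood ratio of the whole sample then has second moment at most $\exp(Cn\varepsilon^2h)\le C$. By the Cauchy–Schwarz inequality, an event of probability at least $\frac14$ under $\tilde F$ has probability at least $c$ under $F_1$. The risk at $F_1$ is therefore at least $c\varepsilon$.

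It remains to treat $\rho>1$. Then $r_n(\nu)\le Cn^{-s/(2s+1)}$, and the classical argument for density estimation (Farrell 1972) applies to every estimator. Put $h=n^{-1/(2s+1)}$ and compare the densities $1$ and $1+c_1h^s\chi(x/h)$ on $(-\frac12,\frac12)$. Here $c_1$ is small, and $\chi$ is smooth, even and compactly supported, with $\int\chi=0$ and $\chi(0)=1$. Both distributions lie in $\mathcal F_s(L)$, their targets differ by at least $ch^s$, and the likelihood ratio of the sample has bounded second moment. The bound follows as before. ∎

**Comments:**

1. For $s=2$ and $\nu=1$, two resample sizes give the rate of Sakov & Bickel (1998) without the logarithm, and the classical bound shows that no estimator does better. The new content of Theorem 3 is the dependence on $\nu$. Improving on $n^{-1/3}$ requires $\nu n^{1/3}\to\infty$. Reaching $n^{-s/(2s+1)}$ requires $\nu$ to stay away from zero.

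2. The smoothed and studentized bootstraps are not schemes in the sense of (6). Neither is the m-bootstrap with a random sign attached to each resampled root, since that allows $A<0$. The sign cancels the even function $p_1$ in (3), so by Lemma 1 this estimator reaches $n^{-2/5}$ with $m$ of order $n^{2/5}$. The condition $A>0$ therefore cannot be dropped.

## 5 Summary

For a strictly skewed population, the rate $n^{-1/3}$ of the m-bootstrap is the best possible for any monotone estimator of the two critical values. In terms of overshoot probabilities, the only available gain is a factor of 9/8 in efficiency, and randomizing $m$ achieves it. When $f'(\theta)\ne0$, choosing the law of the weights and a normalizing constant $a\ge1$ from the data does not change the rate. Among fixed linear combinations of resampling schemes, a faster minimax rate requires negative weights, in the amount given by Theorem 3.

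We have not determined the best constant among monotone estimators for squared error or for the Kolmogorov distance.
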